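\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf R}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\ICal}{\mathcal{I}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{A Short Proof of the Global Linear Convergence\\ of the Multi-Block ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Ma and Zhang proved that the alternating direction method of multipliers (ADMM) with $N\ge 3$ blocks converges linearly in three scenarios, provided that the penalty parameter is small enough. In this paper, we give one short proof for all three. The idea is to split the multiplier update into $N$ parts, one for each block. Each block then satisfies a one-line identity, and these identities telescope. We recover the original potential functions, parameter ranges and rates. The proof also shows that one weaker condition suffices: all functions but the first are strongly convex, and the matrices of the smooth blocks together span the range of the constraint matrix.
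\end{abstract}

\section{Introduction}

This paper concerns the rate at which the alternating direction method of multipliers (ADMM) solves the separable problem
\begin{equation}\label{prob}
\begin{array}{ll}
\min & f_1(x_1)+f_2(x_2)+\cdots+f_N(x_N)\\
\textnormal{s.t.} & A_1x_1+A_2x_2+\cdots+A_Nx_N=b.
\end{array}
\end{equation}
Here $N\ge2$, $A_i\in\RR^{p\times n_i}$, $b\in\RR^p$, and each $f_i:\RR^{n_i}\to\RR\cup\{+\infty\}$ is closed, proper and convex. A convex constraint on $x_i$ is regarded as part of $f_i$. Fix a penalty parameter $\gamma>0$ and form the augmented Lagrangian
\[
\LCal_\gamma(x_1,\ldots,x_N;\lambda):=\sum_{i=1}^N f_i(x_i)-\Big\langle\lambda,\sum_{i=1}^N A_ix_i-b\Big\rangle+\frac\gamma2\Big\|\sum_{i=1}^N A_ix_i-b\Big\|^2 .
\]
Starting from any $(x_2^0,\ldots,x_N^0;\lambda^0)$, the ADMM computes
\begin{equation}\label{admm}
\left\{
\begin{aligned}
x_i^{k+1}&\in\argmin_{x_i}\ \LCal_\gamma(x_1^{k+1},\ldots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\ldots,x_N^k;\lambda^k),\quad i=1,\ldots,N,\\
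\lambda^{k+1}&=\lambda^k-\gamma\Big(\sum_{i=1}^N A_ix_i^{k+1}-b\Big).
\end{aligned}
\right.
\end{equation}

For $N=2$, this is Douglas--Rachford splitting applied to the dual problem \cite{Gabay}. Linear rates for that splitting go back to Lions and Mercier \cite{LM}. Deng and Yin \cite{DengYin} and Davis and Yin \cite{DavisYin} obtained linear rates for the two-block ADMM under several combinations of strong convexity, smoothness and rank conditions.

For $N\ge3$, the method can diverge \cite{CHYY}. Han and Yuan \cite{HanYuan} proved convergence for small $\gamma$ when all $N$ functions are strongly convex. That number was lowered to $N-1$ in \cite{CSY,LMZsub}, and to one in the case $N=3$ in \cite{CHY,LST}. Lin, Ma and Zhang \cite{LMZ} proved global linear convergence, with explicit rates, in the three scenarios of Table~\ref{tab} below. Their proof consists of three lemmas followed by a separate argument for each scenario. Tao and Yuan \cite{TaoYuan} later proved convergence with $N-2$ strongly convex functions and matrices $A_i$ of full column rank, by a longer series of cross-term estimates. They also obtained a linear rate in a setting like scenario~1 in which the smooth block need not be the last, and noted without details that their method applies to scenarios~2 and~3.

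A separate body of work changes the algorithm. Linear rates are known with a shortened dual step \cite{HongLuo} and with proximal Jacobian updates \cite{Choi}, and convergent schemes with several dual variables arise from resolvent splittings \cite{MT,CLL}. Here we treat only the unmodified iteration \eqref{admm}.

{\bf Our contribution.} We derive Theorems 3.1--3.3 and Corollary 3.4 of \cite{LMZ}, constants included, from a single theorem with a short proof. The simplification has three sources.
\begin{enumerate}
\item In the analysis, we update the multiplier after every block. The basic estimate then becomes an exact telescoping identity (Lemma~\ref{lem:identity}). This replaces the cross-term computation of \cite[Lemma 2.2]{LMZ}, the longest step of that paper.
\item We measure the error of a block by the inner product of its displacement from the solution with the change in its subgradient. This one number controls both vectors. The contraction estimate therefore needs no bound on $x_1^k-x_1^*$, and the hypotheses that distinguish scenarios~2 and~3 are not used.
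\item We choose the optimal multiplier at the outset, by a projection. This removes the preliminary convergence proof by subsequences in \cite[Lemma 2.4]{LMZ}.
\end{enumerate}
The potential functions and the Cauchy--Schwarz bound on tail sums are those of \cite{LMZ}. The plan of bounding the multiplier error through the gradients of the smooth blocks comes from \cite{DengYin,LMZ}, and cocoercivity was used for this purpose with two blocks in \cite{DengYin}. No result of these papers is assumed below.

Section~\ref{sec:pre} states the assumptions and proves two lemmas. Section~\ref{sec:main} proves the linear rate and specializes it to the three scenarios. Section~\ref{sec:conc} concludes.

\section{Preliminaries and Technical Lemmas}\label{sec:pre}

Write $A:=[A_1,\ldots,A_N]$. As in \cite{LMZ}, we need a primal-dual solution and a well-defined iteration.

\begin{assumption}\label{ass:kkt}
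The minima in \eqref{admm} are attained, and there is a point $(x_1^*,\ldots,x_N^*,\lambda^*)$ with
\begin{equation}\label{kkt}
A_i^\top\lambda^*\in\partial f_i(x_i^*),\quad i=1,\ldots,N,\qquad \sum_{i=1}^N A_ix_i^*=b .
\end{equation}
\end{assumption}

Adding a vector of $\ker A^\top=(\range A)^\perp$ to $\lambda^*$ preserves \eqref{kkt}. We may therefore fix a solution with $\lambda^0-\lambda^*\in\range A$. Since $b\in\range A$, the multiplier update gives
\begin{equation}\label{inrange}
\lambda^k-\lambda^*\in\range A\qquad\text{for all }k\ge0 .
\end{equation}

\begin{assumption}\label{ass:main}
The functions $f_2,\ldots,f_N$ are strongly convex. There is a nonempty set $\ICal\subseteq\{1,\ldots,N\}$ such that $f_i$ has a Lipschitz continuous gradient on $\RR^{n_i}$ for each $i\in\ICal$, and $\sum_{i\in\ICal}\range A_i=\range A$.
\end{assumption}

Table~\ref{tab} shows that this assumption covers all three scenarios. The matrix $\sum_{i\in\ICal}A_iA_i^\top$ is positive definite on its range, which is $\range A$. Hence we can fix $\kappa>0$ such that
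\begin{equation}\label{kappa}
\|v\|^2\le\kappa\sum_{i\in\ICal}\|A_i^\top v\|^2\qquad\text{for all }v\in\range A .
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}\hline
scenario & strongly convex & Lipschitz gradient & rank condition & choice of $\ICal$\\ \hline\hline
1 & $f_2,\ldots,f_N$ & $f_N$ & $A_N$ of full row rank & $\{N\}$\\
2 & $f_1,\ldots,f_N$ & $f_1,\ldots,f_N$ & none & $\{1,\ldots,N\}$\\
3 & $f_2,\ldots,f_N$ & $f_1,\ldots,f_N$ & $A_1$ of full column rank & $\{1,\ldots,N\}$\\ \hline
\end{tabular}
\caption{The scenarios of \cite{LMZ} as cases of Assumption~\ref{ass:main}.}\label{tab}
\end{table}

{\bf Notations.} Let $\sigma_1\ge0$ and $\sigma_2,\ldots,\sigma_N>0$ be convexity moduli of the $f_i$. For $i\in\ICal$, let $L_i>0$ be a Lipschitz constant of $\nabla f_i$, so that $\sigma_i\le L_i$. For $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$ we have
\begin{equation}\label{mono}
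\langle x-x',g-g'\rangle\ge\sigma_i\|x-x'\|^2,\qquad
\langle x-x',g-g'\rangle\ge\frac1{L_i}\|g-g'\|^2\quad\text{if }i\in\ICal .
\end{equation}
The first inequality defines $\sigma_i$. The second is the standard cocoercivity of the gradient \cite{BH}.\footnote{The function $f_i-\langle g',\cdot\rangle$ is minimized at $x'$, and a gradient step of size $1/L_i$ from $x$ lowers it by at least $\|g-g'\|^2/(2L_i)$. Thus $f_i(x)-f_i(x')-\langle g',x-x'\rangle\ge\|g-g'\|^2/(2L_i)$. Exchange $x$ and $x'$, and add.} The rates will involve the constants
\[
a_i:=\lambda_{\max}(A_i^\top A_i),\qquad c_i:=\sum_{j=1}^{i-1}(N-j)=\frac{(2N-i)(i-1)}2,\qquad
\epsilon_i:=\begin{cases}1,&i=N,\\0,&i<N,\end{cases}
\]
\[
\ell_i:=\begin{cases}(2-\epsilon_i)\kappa L_i,&i\in\ICal,\\0,&i\notin\ICal,\end{cases}\qquad
\alpha:=4\kappa\max_{i\in\ICal,\ i<N}a_i\quad(\alpha:=0\text{ if }\ICal=\{N\}).
\]
We track the multiplier error and the tail sums of the primal errors:
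\[
y^k:=\lambda^k-\lambda^*,\qquad s_i^k:=\gamma\sum_{j>i}A_j(x_j^k-x_j^*),\qquad S^k:=\sum_{i=1}^{N}\|s_i^k\|^2 .
\]
Note that $s_N^k=0$.

Now fix $k\ge0$ and split the multiplier update into $N$ steps:
\[
u_i:=\gamma A_i(x_i^{k+1}-x_i^*),\qquad z_0:=y^k,\qquad z_i:=z_{i-1}-u_i,\quad i=1,\ldots,N .
\]
Since $b=\sum_iA_ix_i^*$, we have $z_N=y^{k+1}$, and the optimality condition of the $i$th subproblem reads
\[
\partial f_i(x_i^{k+1})\ni A_i^\top\Big(\lambda^k-\gamma\Big(\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b\Big)\Big)=A_i^\top\lambda^*+A_i^\top(z_i-s_i^k).
\]
Put $d_i:=\langle x_i^{k+1}-x_i^*,\,A_i^\top(z_i-s_i^k)\rangle$. By \eqref{kkt} and \eqref{mono},
\begin{equation}\label{d}
d_i\ge\sigma_i\|x_i^{k+1}-x_i^*\|^2\ge0,\qquad
L_id_i\ge\|A_i^\top(z_i-s_i^k)\|^2\quad\text{if }i\in\ICal .
\end{equation}

The first lemma describes one iteration exactly.

\begin{lemma}\label{lem:identity}
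The iterates of \eqref{admm} satisfy
\begin{equation}\label{identity}
\|y^k\|^2+S^k=\|y^{k+1}\|^2+\sum_{i=1}^N\|s_i^k+u_i\|^2+2\gamma\sum_{i=1}^Nd_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $z_{i-1}=z_i+u_i$ and $\gamma d_i=\langle u_i,z_i-s_i^k\rangle$, expanding the squares gives
\begin{equation}\label{oneblock}
\|z_{i-1}\|^2+\|s_i^k\|^2=\|z_i\|^2+\|s_i^k+u_i\|^2+2\gamma d_i .
\end{equation}
Sum over $i=1,\ldots,N$.
\end{proof}

\begin{remark}
In \eqref{oneblock}, block $i$ moves $u_i$ from the first vector of the pair $(z_{i-1},s_i^k)$ to the second. This keeps their sum and, by monotonicity, does not lengthen their difference. The latter fact is the classical nonexpansiveness of a reflected resolvent, as used in \cite{LM}.
\end{remark}

The second lemma bounds the new errors in terms of the same numbers $d_i$.

\begin{lemma}\label{lem:bounds}
The iterates of \eqref{admm} satisfy
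\begin{gather}
S^{k+1}\le\sum_{i=2}^Nc_i\|u_i\|^2,\qquad \|u_i\|^2\le\frac{\gamma^2a_i}{\sigma_i}\,d_i\quad(i\ge2),\label{primal}\\
\|y^{k+1}\|^2\le\sum_{i=1}^N\ell_id_i+\alpha\,(S^k+S^{k+1}).\label{dual}
\end{gather}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|s_j^{k+1}\|^2\le(N-j)\sum_{i>j}\|u_i\|^2$. Summing over $j$ gives the first part of \eqref{primal}. The second part follows from \eqref{d}.

Since $z_i=y^{k+1}+s_i^{k+1}$, we have $y^{k+1}=(z_i-s_i^k)+(s_i^k-s_i^{k+1})$. For $i\in\ICal$, \eqref{d} then gives
\[
\|A_i^\top y^{k+1}\|^2\le 2L_id_i+4a_i\big(\|s_i^k\|^2+\|s_i^{k+1}\|^2\big).
\]
If $i=N$, the tails vanish and the bound improves to $L_Nd_N$. Sum over $i\in\ICal$ and apply \eqref{kappa} to $y^{k+1}$, which lies in $\range A$ by \eqref{inrange}. This yields \eqref{dual}.
\end{proof}

\section{Global Linear Convergence of the ADMM}\label{sec:main}

For a weight $\theta\ge1$, define the potential
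\[
V_\theta^k:=\|y^k\|^2+\theta S^k=\|\lambda^k-\lambda^*\|^2+\theta\gamma^2\sum_{i=1}^{N-1}\Big\|\sum_{j=i+1}^NA_j(x_j^k-x_j^*)\Big\|^2 .
\]
The potential of \cite{LMZ} is $V_1^k/(2\gamma)$ in scenario~1, and $V_2^k/(2\gamma)$ in scenarios~2 and~3. In every minimum below, a fraction with zero denominator is omitted.

\subsection{$Q$-linear convergence under Assumption \ref{ass:main}}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:kkt} and \ref{ass:main} hold. Let $\theta\ge1$, with $\theta>1$ unless $\ICal=\{N\}$. If
\begin{equation}\label{gamma}
\gamma\big((2\theta-1)c_i-\epsilon_i\big)a_i<2\sigma_i,\qquad i=2,\ldots,N,
\end{equation}
then $V_\theta^k\ge(1+\delta)V_\theta^{k+1}$ for all $k\ge0$, where
\begin{equation}\label{delta}
\delta:=\min\left\{\frac{\theta-1}{\alpha},\ \frac{2\gamma}{\ell_1},\ \min_{2\le i\le N}\frac{2\gamma\sigma_i-\gamma^2\big((2\theta-1)c_i-\epsilon_i\big)a_i}{\theta\gamma^2c_ia_i+\ell_i\sigma_i}\right\}>0 .
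\end{equation}
Thus $\big(\sum_{j=2}^NA_jx_j^k,\ \sum_{j=3}^NA_jx_j^k,\ \ldots,\ A_Nx_N^k,\ \lambda^k\big)$ converges $Q$-linearly in the norm defined by $V_\theta$.
\end{theorem}

\begin{proof}
Put $\beta:=2\theta-1+\theta\delta$. Clearing denominators in \eqref{delta} gives $\alpha\delta\le\theta-1$ and
\begin{equation}\label{coef}
\delta\ell_1\le2\gamma,\qquad \delta\ell_i+(\beta c_i-\epsilon_i)\frac{\gamma^2a_i}{\sigma_i}\le2\gamma\quad(i\ge2).
\end{equation}
Since $\beta c_i\ge1$ for $i\ge2$, it follows from \eqref{primal} that
\begin{equation}\label{tail}
\beta S^{k+1}\le\|u_N\|^2+\sum_{i=2}^N(\beta c_i-\epsilon_i)\frac{\gamma^2a_i}{\sigma_i}\,d_i .
\end{equation}
Therefore
\begin{align*}
(1+\delta)V_\theta^{k+1}
&\le(\theta-1)S^k+\|y^{k+1}\|^2+\beta S^{k+1}+\delta\sum_{i=1}^N\ell_id_i
&&\text{by \eqref{dual} and $\alpha\delta\le\theta-1$}\\
&\le(\theta-1)S^k+\|y^{k+1}\|^2+\|u_N\|^2+2\gamma\sum_{i=1}^Nd_i
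&&\text{by \eqref{tail}, \eqref{coef} and $d_i\ge0$}\\
&\le(\theta-1)S^k+\|y^k\|^2+S^k=V_\theta^k
&&\text{by \eqref{identity} and $s_N^k=0$.}\qedhere
\end{align*}
\end{proof}

\subsection{$Q$-linear convergence under scenarios 1, 2 and 3}

It remains to compare constants with \cite{LMZ}. We have
\[
2c_i=(2N-i)(i-1),\qquad 2(c_N-1)=(N+1)(N-2),\qquad 2(3c_N-1)=3N^2-3N-2 .
\]
So \eqref{gamma} with $\theta=1$ is exactly the range of $\gamma$ in \cite[Theorem 3.1]{LMZ}, and with $\theta=2$ it is exactly the range in \cite[Theorems 3.2 and 3.3]{LMZ}. The rates $\delta_1,\delta_2,\delta_6$ below are the ones so named in \cite{LMZ}, and $\bar\delta$ is the number $\min\{\delta_3,\delta_4,\delta_5\}$ of that paper.

\begin{corollary}[{\cite[Theorems 3.1--3.3]{LMZ}}]\label{cor:scen}
Let Assumption \ref{ass:kkt} hold, and choose $\ICal$ as in Table~\ref{tab}.

\textnormal{(i)} In scenario 1, let $\kappa=1/\lambda_{\min}(A_NA_N^\top)$ and let \eqref{gamma} hold with $\theta=1$. Then $V_1^k\ge(1+\delta_1)V_1^{k+1}$, where
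\[
\delta_1:=\min_{2\le i\le N}\frac{2\gamma\sigma_i-\gamma^2(c_i-\epsilon_i)a_i}{\gamma^2c_ia_i+\epsilon_i\kappa L_N^2}>0 .
\]

\textnormal{(ii)} In scenario 2 or 3, let $\kappa$ be any constant satisfying \eqref{kappa}, and let \eqref{gamma} hold with $\theta=2$. Put
\[
\bar\delta:=\min\left\{\frac1\alpha,\ \min_{2\le i\le N}\frac{2\gamma\sigma_i-\gamma^2(3c_i-\epsilon_i)a_i}{2\gamma^2c_ia_i+2\kappa L_i^2}\right\}>0 .
\]
Then $V_2^k\ge(1+\delta_2)V_2^{k+1}$ in scenario 2, and $V_2^k\ge(1+\delta_6)V_2^{k+1}$ in scenario 3, where
\[
\delta_2:=\min\Big\{\bar\delta,\ \frac{\gamma\sigma_1}{\kappa L_1^2}\Big\},\qquad
\delta_6:=\min\Big\{\bar\delta,\ \frac{\gamma^2}{4\kappa\gamma^2(N-1)a_1+4\kappa L_1^2/\lambda_{\min}(A_1^\top A_1)}\Big\}.
\]
\end{corollary}

\begin{proof}
We check that each rate is at most the $\delta$ of \eqref{delta}. In (i), $\alpha=\ell_1=0$ and $\ell_i\sigma_i\le\epsilon_i\kappa L_N^2$, so $\delta_1\le\delta$. In (ii), $\ell_i\sigma_i\le2\kappa L_i^2$, so $\delta\ge\min\{\bar\delta,\gamma/(\kappa L_1)\}$. The fraction in $\delta_2$ is at most $\gamma/(\kappa L_1)$ because $\sigma_1\le L_1$. So is the fraction in $\delta_6$, because its denominator is at least $4\kappa(\gamma^2a_1+L_1^2/a_1)\ge8\kappa\gamma L_1$.
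\end{proof}

\begin{remark}
Part (ii) covers the particular $\kappa$ and $\lambda^*$ of \cite{LMZ}. Definition 2.1 there factors $A=CA^r$, where $A^r$ is a maximal set of independent rows of $A$, and takes $\kappa=\|C\|^2/\lambda_{\min}(C^\top AA^\top C)$. Every $v\in\range A$ has the form $Cw$, and $\|v\|^2\le\|C\|^2\|w\|^2\le\kappa\|A^\top v\|^2$, which is \eqref{kappa}. Lemma 2.5 there takes both $\lambda^0$ and $\lambda^*$ in $\range A$, which is a case of \eqref{inrange}. The normalization \eqref{inrange} cannot be dropped, since the component of $\lambda^k$ in $\ker A^\top$ never changes.
\end{remark}

\subsection{$R$-linear convergence}

The next statement contains \cite[Corollary 3.4]{LMZ}, and needs no rank condition on $A_2,\ldots,A_{N-1}$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, and in particular those of Corollary \ref{cor:scen}, the sequences $\lambda^k$, $A_1x_1^k$ and $x_2^k,\ldots,x_N^k$ converge $R$-linearly to $\lambda^*$, $A_1x_1^*$ and $x_2^*,\ldots,x_N^*$. If $f_1$ is strongly convex or $A_1$ has full column rank, then $x_1^k$ converges $R$-linearly to $x_1^*$.
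\end{corollary}

\begin{proof}
By \eqref{d}, \eqref{identity} and Theorem \ref{thm:main},
\[
\|y^{k+1}\|^2+2\gamma\sum_{i=1}^N\sigma_i\|x_i^{k+1}-x_i^*\|^2\le V_\theta^k\le(1+\delta)^{-k}V_\theta^0 .
\]
This proves the claim for $\lambda^k$ and for every block with $\sigma_i>0$. The remaining claims follow from $\gamma A_1(x_1^{k+1}-x_1^*)=y^k-y^{k+1}-s_1^{k+1}$.
\end{proof}

We close with two consequences of Theorem~\ref{thm:main} that go beyond \cite{LMZ}.

\begin{remark}
If \eqref{gamma} holds with $\theta=1$, then it holds for some $\theta>1$. Hence the range of $\gamma$ that \cite{LMZ} allows in scenario~1 gives linear convergence in scenarios~2 and~3 as well. This range is at least three times as long as the one stated there for those scenarios.
\end{remark}

\begin{remark}
The smooth blocks and the strongly convex blocks may be disjoint. For example, let $A_1$ be the identity and $f_1$ a logistic loss, and let $f_2,\ldots,f_N$ be elastic-net penalties with arbitrary convex constraints. None of the three scenarios applies, but Assumption~\ref{ass:main} holds with $\ICal=\{1\}$. For $N=2$, a mixed case of this kind appears in \cite{DavisYin}.
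\end{remark}

\section{Conclusions}\label{sec:conc}

When the multiplier update is distributed over the blocks, one iteration of the multi-block ADMM is described by the telescoping identity \eqref{identity}. Strong convexity and cocoercivity bound the new errors by the terms of that identity, and a comparison of coefficients gives the linear rate. The three theorems of Lin, Ma and Zhang follow by taking the weights $\theta=1$ and $\theta=2$.

\end{document}
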